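# Existence of Finite Time-Invariant Sufficient Information Is Undecidable, Even for Two Passive Agents with Full-Support Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tavafoghi, Ouyang and Teneketzis gave conditions for compressing agents' private histories in a mutually consistent way. They asked when such a compression can have a time-invariant domain, and for a procedure that finds one. We prove that no algorithm decides whether a finite compression exists. The same holds for compressions whose posteriors span a space of bounded dimension. The result holds for two agents whose actions affect only the payoff, with a public observation, and with all transition probabilities arbitrarily close to uniform. In our positive instances, one pair of finite automata is lossless for every utility. In our negative instances, every mutually consistent compression retains at least $t$ private bits after some common history of length $t$, as does the optimal strategy of a strictly concave quadratic team with real actions. When a finite compression exists, its size has no computable bound. A second construction, without full support, needs no public observation and tolerates a uniform error below $1/6$ in the consistency conditions.

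## I. Introduction

### A. Background and Motivation

A single decision maker can replace a growing history by a belief on the current state. With several agents, what one may forget depends on what the others remember, because each must predict the others' actions.

Tavafoghi, Ouyang and Teneketzis [1] expressed this circular requirement through four conditions defining *sufficient private information*. Their infinite-horizon dynamic program needs such information to have a time-invariant domain. In [1, Sections VI-A and IX] they leave three questions open:

- Does such information always exist?
- For which problems does it exist?
- Can it be identified by a general algorithm?

One might expect the difficulty to come from signaling, long-lived hidden states, or observations that rule some events out. We remove all three. With "time-invariant" read as finite or finite-dimensional, the first question still has a negative answer, and the problems in the second still cannot be recognized by an algorithm.

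### B. Related Literature

The common information approach [2] compresses shared data and leaves private data intact. Lossless clustering [3] merges private histories one stage at a time. Tang, Subramanian and Teneketzis [4] develop mutual and unilateral sufficiency for games. Kao and Subramanian [5] bound the loss from approximate compression. These works give no test for the existence of a compression that remains bounded for all time. Such compressions are known for particular models, such as conditionally independent observations of a static state [6].

Finite-horizon decentralized planning is NEXP-complete [7], and infinite-horizon planning is undecidable already for one agent [8]. Those results concern values. Our question is different: for one agent, finiteness of the set of reachable beliefs can be decided by computing the linear hull of the unnormalized beliefs [9].

The closest undecidability results concern common knowledge [10], consensus games [11] and decentralized observation [12]. They encode computation in the set of possible joint histories. In our main construction every joint history is possible, so that set contains no information.

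Our quadratic problem is a team of Radner's type [13] in which agents forecast each other's forecasts [14]. Finite-dimensional representations exist for linear versions of this problem with Gaussian ARMA signals [15].

We use two published undecidability theorems, on deterministic tilings [16] and on orders of transducers [17], [18]. Three earlier ideas also inform the proofs. Deterministic tiles were read as transducers in [19]. Signed weights were embedded in stochastic matrices in [20]. Our resampling property is a coordinated garbling in the sense of [21].

### C. Contribution

We associate with each deterministic tile set a nearly uniform Markov chain. The number of private bits the agents must retain is governed by the largest triangle that the tiles can fill. The triangle is encoded in the Fourier coefficients of the likelihood, and each further order of belief adds one column to it.

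This gives undecidability under full support (Theorem 1), also with a hidden state and noisy private channels (Theorem 2). The positive instances have a strong, utility-independent form of sufficiency. In the negative instances, no finite statistic supports optimal strategies for all finite team problems. The conclusion therefore does not depend on the exact wording of the conditions in [1]. Theorem 3 treats uniformly approximate consistency in models without full support.

### D. Organization

Sections II and III give the model and the notions of sufficiency. Section IV states the results. Section V presents the main construction. Section VI discusses its scope, and Section VII concludes. Proofs are in the Appendix.

### Notation

Subscripts denote time and superscripts denote agents. The agent other than $i$ is $-i$. A *bit* takes values in $\{-1,1\}$, and a *monomial* is a product of bits. For a list $V$ of monomials, $\langle V\rangle$ is the set of their products, including $1$. For a function $f$ of finitely many bits, $\|f\|$ is the sum of the absolute values of its coefficients in the monomial basis. Thus $\|fg\|\le\|f\|\,\|g\|$.

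## II. Model

We use a subclass of the time-invariant model of [1].

*1) System dynamics.* The state $X_t$, $t\ge1$, is a time-homogeneous Markov chain on a finite set $\mathcal X$. Given $X_t$, independent memoryless channels produce a common observation $Z_t$ and private observations $Y_t^1,Y_t^2$. All alphabets are finite and all probabilities are rational. The two agents are *passive*: actions affect neither the state nor any observation.

*2) Information structure.* The common information is $C_t=Z_{1:t}$. Agent $i$ has private information $P_t^i=(Y^i_{1:t},A^i_{1:t-1})$. His observation history is $H_t^i=(C_t,Y^i_{1:t})$.

*3) Strategies and utilities.* Agent $i$ chooses $A_t^i$ from $(C_t,P^i_t)$, possibly at random. The team receives $u(X_t,A_t)$, summed over a finite horizon or discounted. Because the agents are passive, a profile is optimal exactly when it maximizes the expected utility of every stage.

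We use two utilities. When each $Y_t^i$ is a function $y^i(X_t)$ of the state, the *naming utility* has finite action sets $\mathcal Y^i\cup\{\emptyset\}$ and is

$$u^{\rm N}(x,a)=\mathbf 1\{a^1=y^1(x)\}+\mathbf 1\{a^2=y^2(x)\}.$$

Given $\rho:\mathcal X\to[-\frac12,\frac12]$, the *quadratic utility* has actions in $[-2,2]$ and is

$$u^{\rm Q}(x,a)=2(a^1+a^2)-(a^1)^2-(a^2)^2+2\rho(x)a^1a^2 .$$

## III. Sufficient Information

### A. Mutual Consistency

**Definition 1** ([1, Definition 2]). Statistics $S_t^i=\zeta_t^i(P_t^i,C_t;g_{1:t-1})$, which may depend on past strategies, are *sufficient private information* if the following hold at all realizations of positive probability.

(i) $S_t^i$ is computable from $S_{t-1}^i$, agent $i$'s new data, and $g_{1:t-1}$.

(ii) $\mathbb P(s_{t+1},z_{t+1}\mid p_t,c_t,a_t)=\mathbb P(s_{t+1},z_{t+1}\mid s_t,c_t,a_t)$.

(iii) $\mathbb E[u(X_t,A_t)\mid c_t,p_t^i,a_t]=\mathbb E[u(X_t,A_t)\mid c_t,s_t^i,a_t]$.

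(iv) $\mathbb P(s_t^{-i}\mid c_t,p_t^i)=\mathbb P(s_t^{-i}\mid c_t,s_t^i)$.

Condition (ii) is required under every profile. Conditions (iii) and (iv) are required under *$S$-based* profiles, in which agent $i$ uses only $(C_t,S_t^i)$.

Lower bounds derived from Definition 1 will use only the profile that plays $\emptyset$ before time $t$ and a constant action at $t$. Under this profile, $S_t^i$ is a function of $H_t^i$.

### B. Time-Invariant Domains

An unrestricted domain makes time invariance vacuous, since one integer can encode a history. We measure a statistic at a common history $c$ of length $t$ in two ways.

- Its *size* for agent $i$ is the number of values of $S_t^i$ given $C_t=c$.
- Its *dimension* for agent $i$ is the dimension of the linear span of the posteriors $\mathbb P(X_t,S_t^{-i}\mid c,y^i_{1:t})$, as $y^i_{1:t}$ varies.

We call $S$ *finite* if its sizes are bounded over all $i$ and $c$, and *finite-dimensional* if its dimensions are. Every finite statistic is finite-dimensional. So is the usual belief of a single agent, whose dimension is at most $|\mathcal X|$.

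### C. Exact Finite Information States

**Definition 2.** A pair $S=(S^1,S^2)$ is an *exact finite information state* if:

(E1) $S_t^i=\phi^i(S_{t-1}^i,Z_t,Y_t^i)$ for a fixed finite automaton $\phi^i$.

(E2) At each time, $\mathbb P(X_t\mid H_t^1,H_t^2)$ is a function of $S_t$, and $\mathbb P(X_t,S_t^{-i}\mid H_t^i)$ is a function of $S_t^i$.

(E3) At each time, each agent can generate a history $\hat H_t^i$ from $S_t^i$, using public and private randomization, so that $(X_t,\hat H_t^1,\hat H_t^2)$ has the law of $(X_t,H_t^1,H_t^2)$.

**Lemma 1.** *An exact finite information state satisfies Definition 1 for every utility. For any action sets and any profile, some $S$-based profile with public randomization gives the same law of $(X_t,A_t)$ at every time.*

**Remark 1.** We prove (E3) directly because Definition 1 alone does not guarantee losslessness, contrary to [1, Theorem 2] as stated in the arXiv version. Take one stage, independent fair bits $Y^1,Y^2$, actions in $\{-1,1\}$, and utility $a^1a^2Y^1Y^2$. Constant statistics satisfy (i)–(iv) and earn $0$. Playing $A^i=Y^i$ earns $1$.

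## IV. Main Results

A *tile* $\theta$ is a unit square with side colours $\theta^N,\theta^E,\theta^S,\theta^W$. Tiles are not rotated, and touching sides must have equal colours. A finite tile set is *4-way deterministic* if the colours of any two adjacent sides identify at most one tile. Lukkarila [16] proved that it is undecidable whether such a set tiles the plane.

**Theorem 1.** *From a nonempty 4-way deterministic tile set $\mathcal T$ and a rational $\delta\in(0,1)$, one can compute a passive two-agent model and a function $\rho$ with the following properties. The state is $X_t=(Z_t,Y_t^1,Y_t^2)$. Every initial and transition probability lies between $(1-\delta)/|\mathcal X|$ and $(1+\delta)/|\mathcal X|$. For each agent, the sequence $(Z_t,Y_t^i)$ is i.i.d. uniform.*

*(A) If $\mathcal T$ does not tile the plane, the model has an exact finite information state.*

*(B) If $\mathcal T$ tiles the plane, then for every $t$ there is a common history of length $t$ at which the following statistics have size at least $2^t$ and dimension at least $t$, for both agents:*

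1. *every $S$ satisfying (iii) and (iv) for $u^{\rm N}$;*
2. *every $S$ for which some $S$-based profile is optimal for $u^{\rm Q}$ at stage $t$.*

*(C) If $\mathcal T$ tiles the plane, then for every $m$ there are a stage $t$ and a finite grid of actions with this property: for $u^{\rm Q}$ restricted to the grid, no profile based on $m$-valued statistics of the observation histories is optimal at stage $t$.*

**Corollary 1.** *On the models of Theorem 1, each of the following is undecidable:*

1. *existence of finite sufficient private information for $u^{\rm N}$;*
2. *existence of finite-dimensional sufficient private information for $u^{\rm N}$;*
3. *existence of an optimal profile for the discounted quadratic team that is based on a finite statistic;*
4. *existence of one finite statistic of the observation histories that supports an optimal profile for every finite-action team utility.*

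*Moreover, no computable function of the model bounds the least size in item 1 whenever that size is finite.*

A single tile with a single colour already answers the first question of Section I-A. It gives a strictly positive chain with 64 states and a trivial common observation. This chain has no finite or finite-dimensional sufficient private information for $u^{\rm N}$.

In Theorem 1 the agents jointly observe the state. Hiding it behind noisy sensors does not restore decidability.

**Theorem 2.** *Parts (A)–(C) of Theorem 1, and Corollary 1, also hold for a computable family of models in which the transition matrix is strictly positive and each private bit is observed through an independent binary symmetric channel with crossover probability $1/4$. The utilities are replaced by functions of the hidden state and the actions that have the same conditional expectations given the joint history.*

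For the last result, call $S$ *$\delta$-consistent* if, at every realization, (iii) holds within $\delta$ and (iv) holds within total variation distance $\delta$.

An *invertible transducer* is a finite automaton with an initial state that outputs one letter per input letter, applying a permutation of the alphabet at each state. It defines a bijection $\pi$ on words of each length. It is undecidable whether $\pi^k$ is the identity on all words for some $k\ge1$ [17, Theorem 1.1], [18, Theorem B].

**Theorem 3.** *From an invertible transducer one can compute a passive two-agent model with no common observation, and without full support, such that:*

*(A) If $\pi$ has finite order, the model has an exact finite information state.*

*(B) Otherwise, for $\delta<1/6$, no $\delta$-consistent statistic for $u^{\rm N}$ is finite or finite-dimensional.*

## V. The Construction

### A. The Markov Chain

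Let $\mathcal K$ be the set of colours. The common observation $Z_t$ is a tile. The private observation $Y_t^i$ consists of the bits

$$U_t^i(k),\qquad B_t^i(o,k),\qquad k\in\mathcal K,\ o\in\{1,2\}.$$

Put $\beta_t(o,k)=B_t^1(o,k)B_t^2(o,k)$ and $\beta_0=0$. Define

$$h_t=\sum_{o=1}^2\Big[U_t^o(Z_t^W)\,\beta_t(o,Z_t^S)+\sum_{\theta\in\mathcal T}\beta_{t-1}(o,\theta^N)\,U_t^o(\theta^W)\,U_t^{-o}(\theta^E)\,\beta_t(o,\theta^S)\Big].\tag{1}$$

Call the first summand in the brackets *starting* and the others *continuing*. There are no continuing summands at time 1.

Choose a rational $\varepsilon>0$ with $2(|\mathcal T|+1)\varepsilon\le\min(\delta,\frac12)$, so that $\varepsilon\le\frac18$. Set

$$\mathbb P(X_t=x_t\mid X_{1:t-1})=\frac{1+\varepsilon h_t}{|\mathcal X|},\qquad \rho(X_t)=\lambda\sum_{o,k}\beta_t(o,k),\qquad\lambda=\frac1{4|\mathcal K|}.\tag{2}$$

Every summand of $h_t$ averages to zero over $Y_t=(Y_t^1,Y_t^2)$. Hence (2) defines a Markov chain with the required bounds, and $Z_t$ is uniform and independent of the past.

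Fix $C_t=c$. Let $\mathbb P_0$ and $\mathbb E_0$ refer to the law under which all private bits are independent and fair. The true conditional law of these bits has density

$$K_t=\prod_{\tau=1}^t(1+\varepsilon h_\tau)$$

with respect to $\mathbb P_0$.

### B. Triangles

Number columns eastward and rows southward. A *triangle on $z_{\ell:t}$* is a valid arrangement of tiles $\theta_{j,\tau}$, for $\ell\le j\le\tau\le t$, with diagonal $\theta_{j,j}=z_j$. Here $j$ is the column and $\tau$ is the row.

There is at most one such triangle. Indeed, column $j$ is determined by its top tile and column $j+1$, through the north and east colours.

Let $j_0\ge1$ be the least $\ell$ for which the triangle exists, and put $d(c)=t-j_0+1$. If $\mathcal T$ tiles the plane, the diagonal of a tiling gives $d(c)=t$ for every $t$. Otherwise, by compactness, some square cannot be tiled, and $d$ is bounded.

For $j_0\le j\le t$, the west side of column $j$ defines the monomial

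$$L_{j,t}^i=\prod_{\tau=j}^tU_\tau^i(\theta_{j,\tau}^W).$$

Put $L_{t+1,t}^i=1$. The $d(c)$ nonconstant monomials are independent fair bits under $\mathbb P_0$, because they begin at different dates. Let $V_t^i$ list these monomials together with all bits $B_t^i(o,k)$, and let $V_0^i$ be empty.

**Lemma 2.** *For both agents $i$,*

$$\mathbb E_0[K_t\mid Y^i_{1:t},V_t^{-i}]=F_t:=1+\sum_{o=1}^2\sum_{j=j_0}^t\varepsilon^{t-j+1}\,\beta_t(o,\theta_{j,t}^S)\,L_{j,t}^o\,L_{j+1,t}^{-o}.\tag{3}$$

The right side depends on agent $i$'s private history only through $V_t^i$, which gives mutual consistency. It also links each parity to the preceding one. If one agent remembers $L_{j+1,t}$ and his current bits, the other needs $L_{j,t}$ to predict them.

**Lemma 3.** *At every common history $c$, each statistic of either kind in Theorem 1(B) has size at least $2^{d(c)}$ and dimension at least $d(c)$, for both agents.*

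## VI. Discussion

### A. Constructive Algorithms

A procedure that always returns finite sufficient private information, or correctly reports that none exists, would decide the tiling problem. Every sound and terminating existence test therefore misses some models that have an exact finite information state. A search over automata cannot be stopped at any computable size.

The cause is mutual prediction. In Theorem 1 an agent who saw both private observations would need no memory, and each agent's own observations are white noise.

### B. Scope

Theorems 1 and 2 concern exact sufficiency and exact optimality. Old parities have very small coefficients, and common histories with large $d(c)$ may be rare. These theorems do not preclude finite strategies with small expected loss. Theorem 3 allows a constant error, but requires that error bound at every history.

The optimality lower bounds use either real actions or a grid that depends on the memory bound. We do not prove them for one fixed finite action set. We also leave open whether undecidability holds with full support and no common observation at the same time.

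## VII. Conclusion

Finite or finite-dimensional sufficient private information need not exist, and its existence cannot be decided. This remains true for two passive agents observing an almost uniform Markov chain. A complete constructive theory of time-invariant information states must therefore impose structure beyond positivity, fast mixing and the absence of signaling.

## Appendix

We repeatedly use the following fact. For a monomial $\chi$ and a list of monomials $V$, the expectation $\mathbb E_0[\chi\mid V]$ equals $\chi$ if $\chi\in\langle V\rangle$, and equals $0$ otherwise.

### Proof of Lemma 1

An agent's past actions are generated from his observations and independent randomization, and they affect no state or observation. Conditioning on them therefore does not change the posteriors in (E2).

Condition (i) follows from (E1). Given the joint history, the law of $(S_{t+1},Z_{t+1})$ is determined by $S_t$ and the posterior of $X_t$, so (E2) gives (ii). Condition (iv) is a marginal of (E2). Under an $S$-based profile, (E2) makes the law of $(X_t,A_t)$ given $(c_t,p_t^i)$ a function of $(c_t,s_t^i)$, which gives (iii).

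Finally, integrating out agent $i$'s past actions turns his strategy into a kernel from $H_t^i$ to $A_t^i$. Apply this kernel to the history $\hat H_t^i$ of (E3). ∎

### Proof of Lemma 2

Expand $K_t$ by selecting at each date either $1$ or one summand of $\varepsilon h_\tau$. A selection contributes a power of $\varepsilon$ times $\chi^1\chi^2$, where $\chi^i$ is a monomial in agent $i$'s bits. It survives the conditional expectation exactly when $\chi^{-i}\in\langle V_t^{-i}\rangle$. The empty selection contributes $1$. Consider a nonempty surviving selection.

The monomial $\chi^{-i}$ contains no $B$-bit dated before $t$. A $B$-bit dated $\tau<t$ has two possible sources. A summand selected at $\tau$ supplies exactly one, and a continuing summand selected at $\tau+1$ supplies exactly one. These must cancel. Hence a summand is selected at $\tau$ if and only if a continuing summand is selected at $\tau+1$. In that case the two have the same $o$, and the south colour of the first is the north colour of the second.

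The selection therefore consists of a starting summand at some date $j$ and continuing summands at all later dates, with a common $o$. It describes a valid vertical stack $\theta_j=z_j,\theta_{j+1},\dots,\theta_t$. The $U$-parts of agents $o$ and $-o$ are, respectively,

$$\prod_{\tau=j}^tU^o_\tau(\theta_\tau^W)\qquad\text{and}\qquad\prod_{\tau=j+1}^tU^{-o}_\tau(\theta_\tau^E).$$

Put $k=j$ if $-i=o$, and $k=j+1$ otherwise. The $U$-part of $\chi^{-i}$ has exactly one bit at each date from $k$ to $t$, and none earlier. It is also a product of distinct monomials $L^{-i}_{\ell,t}$ with $j_0\le\ell\le t$. A product of two or more of these has one bit at the smallest index $\ell$ and an even number at the second smallest. So the $U$-part equals $L_{k,t}^{-i}$, with $j_0\le k\le t+1$.

- If $-i=o$, the stack has the top tile and the west colours of column $j$. North and west colours determine a tile, so the stack is column $j$.
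- If $-i\ne o$ and $j=t$, the stack is the single tile $z_t$, which is column $t$.
- If $-i\ne o$ and $j<t$, the stack fits against the west side of column $j+1$ and forms a triangle on $z_{j:t}$. By minimality of $j_0$ and uniqueness, $j\ge j_0$ and the stack is column $j$.

Conversely, every column, with either value of $o$, gives a surviving selection. Summing their contributions yields (3). ∎

Each nonconstant term of $F_t$ contains a $B$-bit of each agent. Thus $\mathbb E_0[K_t\mid Y^i_{1:t}]=1$, which proves that $(Z_t,Y_t^i)$ is i.i.d. uniform. It follows that for every function $f$,

$$\mathbb E[f(Y^i_{1:t},V_t^{-i})\mid c,Y^i_{1:t}]=\mathbb E_0[fF_t\mid Y^i_{1:t}].\tag{4}$$

### Proof of Lemma 3

Fix $c$ and write $L_j^i=L_{j,t}^i$. By (3) and (4), for $j_0\le j\le t$,

$$\mathbb E\big[\beta_t(i,\theta_{j,t}^S)\,L_{j+1}^{-i}\mid c,Y^i_{1:t}\big]=\varepsilon^{t-j+1}L_j^i.\tag{5}$$

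It suffices to show that $S_t^i$ determines every $L_j^i$, for both agents. The size is then at least $2^{d(c)}$. Also, (5) exhibits $d(c)$ linearly independent conditional expectations of functions of $(X_t,S_t^{-i})$, so the dimension is at least $d(c)$.

*Statistics of the first kind.* Apply (iii) with agent $i$ naming a fixed letter $y$ and the other playing $\emptyset$. The left side is $\mathbf 1\{Y_t^i=y\}$. The map $\zeta_t^i$ depends only on earlier strategies, so it is the same for all $y$. Hence $S_t^i$ determines $Y_t^i$.

Use downward induction on $j$, for both agents at once, starting from $L_{t+1}^i=1$. If $S_t^{-i}$ determines $L_{j+1}^{-i}$, it determines $B_t^{-i}(i,\theta_{j,t}^S)L_{j+1}^{-i}$. By (iv), agent $i$'s conditional expectation of this product is a function of $S_t^i$. By (5), that expectation is $\varepsilon^{t-j+1}B_t^i(i,\theta_{j,t}^S)L_j^i$. So $S_t^i$ determines $L_j^i$.

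*Statistics of the second kind.* Put $\omega_j=\lambda\varepsilon^{t-j+1}$ for $j_0\le j\le t$, and $\omega_j=0$ otherwise. Terms with a zero weight are omitted below. By (3) and (4),

$$\mathbb E[\rho(X_t)L_j^{-i}\mid c,Y^i_{1:t}]=\omega_{j-1}L_{j-1}^i+\omega_jL_{j+1}^i,\qquad j_0\le j\le t+1.\tag{6}$$

Consider the linear system

$$\alpha_j=\mathbf 1\{j=t+1\}+\omega_{j-1}\alpha_{j-1}+\omega_j\alpha_{j+1},\qquad j_0\le j\le t+1.$$

Its matrix is that of a path with positive edge weights, each at most $1/32$. The Neumann series converges and gives a solution with every $\alpha_j>0$.

Upward induction shows that $\alpha_j\le\alpha_{j+1}/3$ for $j_0\le j\le t$. Indeed, the induction hypothesis, or $\omega_{j_0-1}=0$ at the first step, gives $\alpha_j\le(\alpha_j/3+\alpha_{j+1})/32$. Each $\alpha_j$ therefore exceeds the sum of its predecessors. Consequently the number

$$a_*^i=\sum_{j=j_0}^{t+1}\alpha_jL_j^i$$

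determines every $L_j^i$.

Define $a_*^i$ in this way at every $c$. By (6),

$$a_*^i=1+\mathbb E[\rho(X_t)a_*^{-i}\mid H_t^i].\tag{7}$$

Since $|\rho|\le\frac12$, equation (7) implies $|a_*^i|\le2$, so these actions are feasible.

For any profile, put $\Delta^i=A_t^i-a_*^i$. In the expansion of $u^{\rm Q}$ around $a_*$, the linear terms have zero mean by (7). Hence

$$\mathbb E\,u^{\rm Q}(X_t,a_*)-\mathbb E\,u^{\rm Q}(X_t,A_t)=\mathbb E\big[(\Delta^1)^2+(\Delta^2)^2-2\rho\Delta^1\Delta^2\big].\tag{8}$$

The right side lies between $\frac12$ and $\frac32$ times $\mathbb E[(\Delta^1)^2+(\Delta^2)^2]$. Every observation history has positive probability, so every stage-optimal profile plays $a_*$ at every such history. If the profile is $S$-based, then $(c,S_t^i)$ determines $a_*^i$, and hence every $L_j^i$. ∎

### Proof of Theorem 1

The probability bounds and the i.i.d. property were established above. Part (B) is Lemma 3 applied to the diagonal of a tiling.

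*Part (C).* Choose $t$ with $2^t>m$, and $c$ with $d(c)=t$. Any $m$-valued statistic merges two histories of agent 1 at $c$ that have different values of $a_*^1$. A profile based on it uses the same action distribution at both. Therefore $\mathbb E(\Delta^1)^2\ge\eta$ for some $\eta>0$ depending only on the model and $t$. By (8), its loss is at least $\eta/2$. Rounding $a_*$ to a grid of mesh $\mu$ loses at most $3\mu^2$. Choose $\mu$ with $3\mu^2<\eta/2$.

*Part (A).* Let $D=\max_c d(c)<\infty$. Define

$$\Theta_t=(Z_{t-D},\dots,Z_t),\qquad R_t^i=(V_{t-1}^i,Y_t^i),\qquad S_t^i=(\Theta_t,R_t^i).$$

Entries of $\Theta_t$ with nonpositive dates are blank. The parities in $V_{t-1}^i$ are listed by age and padded with ones to length $D$. Thus $S_t^i$ lies in a fixed finite set.

*Step 1: (E1).* The triangles at times $t-1$ and $t$ are determined by $\Theta_t$. Removing the bottom row of the latter gives part of the former, by uniqueness. Hence, for $j_0\le j\le t$,

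$$L_{j,t}^i=L_{j,t-1}^i\,U_t^i(\theta_{j,t}^W).$$

So $V_t^i$ is a time-invariant function of $S_t^i$, which proves (E1).

*Step 2: (E2).* The state $X_t$ is a function of $S_t$. Fix $c$ and put $F_0=1$. The factor $h_t$ depends on earlier private bits only through $B_{t-1}$, which is part of $V_{t-1}$. Lemma 2 at time $t-1$ gives

$$\mathbb E_0[K_t\mid Y^i_{1:t},R_t^{-i}]=G_t:=F_{t-1}(1+\varepsilon h_t).\tag{9}$$

Thus agent $i$'s posterior on $R_t^{-i}$ is $\mathbb P_0(r^{-i})\,G_t(R_t^i,r^{-i})$. It depends on $c$ only through $\Theta_t$. This proves (E2).

*Step 3: resampling one date.* Fix $c$ and $\tau\le t$. We show that the agents can sample $R_\tau$ from its true conditional law given $V_\tau$, with agent $i$ seeing only $V_\tau^i$.

By (3) and (9), this law has density $G_\tau/F_\tau$ with respect to

$$\mathbb P_0(R_\tau^1\mid V_\tau^1)\otimes\mathbb P_0(R_\tau^2\mid V_\tau^2).\tag{10}$$

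The same two identities and the tower property give $\mathbb E_0[G_\tau\mid R_\tau^i,V_\tau^{-i}]=F_\tau$ for both $i$. Hence every monomial $\chi^1\chi^2$ of $G_\tau-F_\tau$ has $\chi^i\notin\langle V_\tau^i\rangle$ for both $i$. In particular, $\|G_\tau-F_\tau\|=\|G_\tau\|-\|F_\tau\|$.

Our choice of $\varepsilon$ gives

$$\|F_\tau\|\le1+\frac{2\varepsilon}{1-\varepsilon}\le\frac97,\qquad\|G_\tau\|\le\frac97\cdot\frac32<2 .$$

The series $1/F_\tau=\sum_{n\ge0}(1-F_\tau)^n$ involves only monomials in $\langle V_\tau^1,V_\tau^2\rangle$, and its norm is at most $1/(2-\|F_\tau\|)$. Therefore

$$\frac{G_\tau}{F_\tau}=1+\sum_n\gamma_n\chi_n^1\chi_n^2,\qquad\sum_n|\gamma_n|\le\frac{\|G_\tau\|-\|F_\tau\|}{2-\|F_\tau\|}\le1,\tag{11}$$

where the sum is finite and $\chi_n^i\in\langle R_\tau^i\rangle\setminus\langle V_\tau^i\rangle$.

The public device draws a fair sign $\sigma$. Independently, it draws index $n$ with probability $|\gamma_n|$, and no index with the remaining probability.

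- If no index is drawn, each agent samples from his own factor of (10).
- If $n$ is drawn, agent 1 samples with density $1+\sigma\chi_n^1$ relative to his factor. Agent 2 uses density $1+\sigma\,\mathrm{sgn}(\gamma_n)\chi_n^2$.

These are probability densities because $|\chi_n^i|=1$ and $\mathbb E_0[\chi_n^i\mid V_\tau^i]=0$. Averaging their product over $\sigma$ and the index gives exactly (11).

*Step 4: (E3).* Given $C_t$, the law of $R_t$ depends only on $\Theta_t$. The common observations older than $\Theta_t$ are therefore i.i.d. uniform and independent of $S_t$. The public device redraws them, giving both agents the same simulated common history.

Starting from $R_t=(V_{t-1},Y_t)$, apply Step 3 at $\tau=t-1,\dots,1$, with fresh randomness each time. Given the common history, $Y_{\tau+1:t}$ depends on the earlier private bits only through $B_\tau$, which is part of $V_\tau$. Hence the law sampled at date $\tau$ is also the true conditional law given $(V_\tau,Y_{\tau+1:t})$.

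By induction, the simulated histories have the true joint law together with $S_t$. Since $X_t$ is a function of $S_t$, (E3) follows. ∎

### Proof of Corollary 1

If $\mathcal T$ does not tile the plane, all four objects exist by Theorem 1(A) and Lemma 1. Public randomization can be removed from an optimal team profile by fixing, at each stage, a realization that performs at least as well as the average. If $\mathcal T$ tiles the plane, parts (B) and (C) exclude all four. Undecidability follows from [16].

Suppose a computable bound $m$ on the least finite size existed. By Lemma 3, a set that does not tile the plane would satisfy $d(c)\le\log_2m$ for all $c$. We could then decide tileability by searching for a triangle with $\lfloor\log_2m\rfloor+1$ columns, a contradiction. ∎

### Proof of Theorem 2

Write $Q(z,y\mid y')$ for the transition kernel (2), where $y$ collects both agents' bits. Let $\Lambda$ be the matrix that flips each bit independently with probability $1/4$. It is symmetric, strictly positive and invertible, and the rows of its inverse sum to one.

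The new state is $X_t=(Z_t,\tilde Y_t,\Xi_t)$, where $\tilde Y_t$ and $\Xi_t$ range over the same set as $Y_t$. The observation $Y_t$ is drawn from $\Lambda(\tilde Y_t,\cdot)$, and each agent sees his own bits. The transition depends only on $\Xi_{t-1}$:

$$\tilde Q(z,\tilde y,\xi\mid\xi')=\sum_{y',y}\Lambda^{-2}(\xi',y')\,Q(z,y\mid y')\,\Lambda^{-1}(y,\tilde y)\,\Lambda^2(y,\xi).$$

Its rows sum to one. It is affine in $\varepsilon$, and at $\varepsilon=0$ it is a positive constant times $\Lambda(\tilde y,\xi)$. We can therefore compute an admissible rational $\varepsilon>0$ for which it is strictly positive. The initial law is obtained by taking $\Xi_0$ uniform.

We claim that $(Z_t,Y_t)$ has the law (2), and that $\Xi_t$ has law $\Lambda^2(Y_t,\cdot)$ given the joint history. Assume this at time $t-1$. The conditional probability of $(z,\tilde y,\xi,y_t)$ given the joint past is

$$\sum_yQ(z,y\mid Y_{t-1})\,\Lambda^{-1}(y,\tilde y)\,\Lambda^2(y,\xi)\,\Lambda(\tilde y,y_t).\tag{12}$$

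Summing over $\tilde y$ gives $Q(z,y_t\mid Y_{t-1})\Lambda^2(y_t,\xi)$, which proves the induction step. At $t=1$ the same calculation applies with $Q$ averaged over a uniform $y'$, which amounts to $\beta_0=0$.

By (12), the posterior of $X_t$ given the joint history depends only on $(B_{t-1},Z_t,Y_t)$. It is thus a function of the statistic $S_t$ built in Theorem 1(A). So $X_t$ is conditionally independent of the histories given $S_t$, and (E1)–(E3) carry over.

For any function $f(y)$, put $\tilde f=\Lambda^{-2}f$. Then $\mathbb E[\tilde f(\Xi_t)\mid H_t^1,H_t^2]=f(Y_t)$. Apply this transformation to each utility at each action, and to $\beta_t$ in (5). All conditional expectations and expected payoffs used in the lower bounds are unchanged. ∎

### Proof of Theorem 3

Let $J$ be a hidden constant, equal to $0$ with probability $2/3$ and to $1$ otherwise. Independently, let $I_1,I_2,\dots$ be i.i.d. uniform letters. Let $M_t$ be the transducer's state before it reads $I_t$, and put $X_t=(J,M_t,I_t)$. Agent 1 observes $I_t$. Agent 2 observes $I_t$ if $J=0$, and the transducer's output if $J=1$.

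At time $t$ the histories are $w=I_{1:t}$ and $\pi^Jw$. Each is uniform and independent of $J$.

*Part (B).* Fix $t$ and write the statistics as functions $s^1,s^2$ on words. As in Lemma 3, approximate (iii) forces $s^1(w)$ to determine the last letter of $w$, because $2\delta<1$.

At $w$, agent 1 assigns mass $2/3$ to $s^2(w)$ and $1/3$ to $s^2(\pi w)$. At $v$, agent 2 assigns mass $2/3$ to $s^1(v)$ and $1/3$ to $s^1(\pi^{-1}v)$. Laws of this form arising from different ordered pairs are at distance at least $1/3$. Histories with the same statistic have posteriors within $2\delta<1/3$. Hence $s^1(w)$ determines $s^2(w)$ and $s^2(\pi w)$, while $s^2(v)$ determines $s^1(v)$.

It follows that $s^1(w)\mapsto s^1(\pi w)$ is a well-defined surjection, and so a permutation, of the range of $s^1$. Suppose its cycles had length at most $m$ at every time. Then $\pi^{m!}$ would preserve the last letter of every word. A transducer commutes with taking prefixes, so $\pi^{m!}$ would be the identity.

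Thus there are cycles of unbounded length $\ell$. The values $s^1(w)$ and $s^2(w)$ determine each other. Along such a cycle, agent 1's posteriors on $S_t^2$ are therefore the rows of $(2\,\mathrm{Id}+P)/3$, where $P$ is an $\ell\times\ell$ cyclic permutation matrix. This matrix is invertible, so both size and dimension are at least $\ell$.

*Part (A).* Suppose $\pi^k$ is the identity, and put $w_j=\pi^jw$ for $j\in\mathbb Z/k$. Let $s(w)$ record:

- the last letter of each $w_j$;
- the transducer's state before that letter, on input $w_j$;
- all pairwise lexicographic comparisons among the $w_j$.

Both agents apply $s$ to their histories. When a letter is appended to $w$, the stored states and letters give the new letters of $w_1,w_2,\dots$ in turn, and these update the comparisons. This proves (E1).

The value $s(\pi w)$ is a cyclic shift of $s(w)$. Moreover,

$$s(\pi^jw)=s(w)\quad\Longrightarrow\quad\pi^jw=w.\tag{13}$$

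Indeed, the set of indices at which the least word occurs is then invariant under a shift by $j$. So $\pi^j$ fixes that word, and hence its whole orbit.

For each agent, $(X_t,S_t^{-i})$ is a function of $(J,S_t^i)$, and $J$ is independent of his history. Given both histories, $J$ has its prior law if $\pi w=w$, an event recorded by $s(w)$. Otherwise, by (13), $J=0$ exactly when $S_t^1=S_t^2$. This proves (E2).

For (E3), choose one value $s_0$ in each shift orbit of the values of $s$ at time $t$. The public device draws a uniform word $\hat w$ of length $t$ with $s(\hat w)=s_0$. Let $\psi$ send the $j$-th shift of $s_0$ to $\pi^j\hat w$. This is well defined by (13).

For every value $s'$, the word $\psi(s')$ is uniform among the words of length $t$ with statistic $s'$. Also $\psi(s(\pi w))=\pi\,\psi(s(w))$. Thus $\hat H_t^i=\psi(S_t^i)$ reproduces the joint law of $J$, $S_t^1$ and the two histories. Since $X_t$ is a function of $(J,S_t^1)$, (E3) holds. ∎
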